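# A constant-factor approximation and a bounded-gap formulation for the metric discrete ordered median problem with a fixed number of weight blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Discrete Ordered Median Problem (DOMP) with metric costs and nonnegative weights that are constant on $b$ blocks of consecutive positions. The weights need not be monotone. We give a randomized algorithm that opens exactly $p$ facilities and whose approximation ratio is an absolute, though very large, constant. Its expected running time is $n^{O(b)}$ times a polynomial in the input length. It also yields a formulation of size $n^{O(b)}$ whose integrality gap is bounded by the same constant for all weights on the given blocks. The main tool is a random partition theorem for finite metric spaces: the usual logarithmic loss disappears if a ball may be replaced by a nearby set of at least the same value under a given monotone set function. We also prove, for arbitrary nonnegative costs and weights, that the classical three-index and two-index formulations have the same linear programming bound. This answers a question of Labbé, Ponce and Puerto.

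*Keywords:* Discrete location; Ordered median problem; Integrality gap; Approximation algorithms; Random partitions

## 1. Introduction

The Discrete Ordered Median Problem, introduced by Nickel [21], asks for $p$ facilities that minimize a weighted sum of the sorted allocation costs. The weights are attached to positions rather than to clients. One model therefore covers the median, the center, quantiles, trimmed means and their combinations.

Formulations for general weights were given by Boland et al. [6] and Marín et al. [19]. Labbé, Ponce and Puerto [18] tightened them with order constraints, with the aim of reducing the integrality gap. They left two questions. The first is whether the two earlier formulations always give the same bound. The second is how to exploit special structure in the weights, such as the repeated values used in [20], when self-service is not free. Blanco et al. [5] have recently shown that the usual relaxations can be weak even for monotone weights.

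Polynomial-time constant-factor guarantees are known for weights of particular shapes. For non-decreasing weights they are due to Byrka et al. [7] and Chakrabarty and Swamy [9], following Aouad and Segev [2]. A single quantile was treated by Charikar et al. [10], and the median with outliers by Chen [12] and Krishnaswamy et al. [17]. Deng and Zhang [13] cover all these cases by allowing non-decreasing weights followed by zeros.

Each further drop in the weights creates another coverage requirement that must be met exactly. With several requirements, the rounding of Gupta et al. [15] leaves fractional facilities. For center objectives, Anegg et al. [1] handle several requirements at a common radius. Chekuri and Song [11] allow different radii, but open extra facilities except in a case with two requirements. To our knowledge, no polynomial-time constant-factor algorithm has been published even for an arbitrary nonnegative combination of three quantiles.

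Our main result, Theorem 3, gives such an algorithm for metric costs and any fixed number $b$ of blocks. It computes a list of $n^{O(b)}$ solutions. For every feasible solution, some listed solution is at most a constant times more expensive on each block simultaneously. The constant does not depend on $b$, $n$, $p$ or the costs. Every nonnegative combination of a fixed number of quantiles and trimmed means is covered, and a budget on opening costs may be added. Under the randomized Exponential Time Hypothesis, the exponent must grow linearly with $b$.

We use filtering, the ellipsoid method and dynamic programming in the way developed for center problems in [3,8]. These tools count clients at one radius. A block, however, can contain costs of many magnitudes, and a separate counter for each magnitude would not give polynomial time. Theorem 2 allows all magnitudes in a block to be handled with two counters. It is a variant of the random partition theorem of Bartal [4], with a constant in place of the logarithm.

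Section 2 states the problem and recalls two formulations. Section 3 compares their bounds, proves the partition theorem and derives estimates for the allocation costs. Section 4 contains the algorithm and the new formulation. Section 5 concludes.

## 2. The problem and two formulations

There are $n$ clients, $n$ sites and rational costs $C_{ij}\ge0$. For a set $J$ of $p$ sites, let $c_i(J)=\min_{j\in J}C_{ij}$, and let $c^1(J)\le\dots\le c^n(J)$ be these costs in sorted order. Given $\lambda\ge0$, the problem is

$$\min_{|J|=p}\ \sum_{k=1}^n\lambda^kc^k(J).\tag{DOMP}$$

The costs are *metric* if $C_{ij}=d(i,j)$ for a pseudometric $d$ on the disjoint union $X$ of the clients and the sites. We do not require $C_{ii}=0$. We write $B(x,r)$ for a closed ball and $u^+=\max\{u,0\}$.

### 2.1. Three-index formulation

In $DOMP_1$ [6], the binary variable $y_j$ opens site $j$. The binary variable $x_{ij}^k$ allocates client $i$ to site $j$ in position $k$. One minimizes $\sum_{i,j,k}\lambda^kC_{ij}x_{ij}^k$ subject to

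$$\sum_{j,k}x_{ij}^k=1,\qquad \sum_{i,j}x_{ij}^k=1,\qquad \sum_kx_{ij}^k\le y_j,\qquad \sum_jy_j=p,$$

$$\sum_{i,j}C_{ij}x_{ij}^{k-1}\le\sum_{i,j}C_{ij}x_{ij}^{k}.$$

### 2.2. Two-index formulation

Let $0=c_{(0)}<c_{(1)}<\dots<c_{(G)}$ list zero and the distinct positive costs, and put $\delta_h=c_{(h)}-c_{(h-1)}$. In $DOMP_2$ [19], the binary variable $u_{kh}$ indicates that the cost in position $k$ is at least $c_{(h)}$. One minimizes $\sum_{k,h}\lambda^k\delta_hu_{kh}$ subject to

$$\sum_jx_{ij}=1,\qquad x_{ij}\le y_j,\qquad \sum_jy_j=p,$$

$$u_{k,h+1}\le u_{kh}\le u_{k+1,h},\qquad \sum_ku_{kh}=\sum_{i,j:\,C_{ij}\ge c_{(h)}}x_{ij}.$$

### 2.3. Block weights

Fix integers $0=k_0<k_1<\dots<k_b=n$. Block $a$ consists of the positions $k_{a-1}<k\le k_a$, and its cost is

$$S_a(J)=\sum_{k_{a-1}<k\le k_a}c^k(J).$$

If $\lambda$ is constant on each block, the objective is a nonnegative combination of $S_1,\dots,S_b$.

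## 3. Theoretical results

### 3.1. Comparison of the relaxations

Let $z_l^{LP}$ be the value of the linear relaxation of $DOMP_l$. Corollary 2 of [18] states that $z_2^{LP}\ge z_1^{LP}$. We prove the converse using a convex minorant, a device known from Rychlik's bounds on order statistics [22].

**Theorem 1.** *For all $C\ge0$, $\lambda\ge0$ and $p$, we have $z_1^{LP}=z_2^{LP}$.*

**Proof.** Put $\Lambda(m)=\sum_{k>n-m}\lambda^k$. Let $\check\Lambda$ be the largest convex function on $[0,n]$ that does not exceed $\Lambda$ at the integers. The numbers $\mu^k=\check\Lambda(n-k+1)-\check\Lambda(n-k)$ are non-increasing in $k$.

Take a fractional solution of $DOMP_1$ and define

$$q_k=\sum_{i,j}C_{ij}x_{ij}^k,\qquad u'_{kh}=\sum_{i,j:\,C_{ij}\ge c_{(h)}}x_{ij}^k,\qquad N_h=\sum_ku'_{kh}.$$

The sequence $q_k$ is nonnegative and non-decreasing, so summation by parts gives the first inequality in

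$$\sum_k\lambda^kq_k\ \ge\ \sum_k\mu^kq_k=\sum_h\delta_h\sum_k\mu^ku'_{kh}\ \ge\ \sum_h\delta_h\check\Lambda(N_h).$$

The second holds because $0\le u'_{kh}\le1$ and the last positions have the smallest $\mu^k$.

Let $0=m_0<\dots<m_e=n$ be the integers at which $\check\Lambda=\Lambda$. For $n-m_g<k\le n-m_{g-1}$, set

$$u_{kh}=\min\Big\{1,\frac{(N_h-m_{g-1})^+}{m_g-m_{g-1}}\Big\}.$$

With $x_{ij}=\sum_kx_{ij}^k$ and the same $y$, this is a fractional solution of $DOMP_2$. Its value is $\sum_h\delta_h\check\Lambda(N_h)$. Hence $z_2^{LP}\le z_1^{LP}$. □

Inequalities that describe only the sorted assignments cannot make the gap bounded.

**Example 1.** Let $C_{ii}=0$, $C_{ij}=1$ for $i\ne j$, $p=n-1$ and $\lambda=(0,\dots,0,1)$. There are two blocks, and the optimum is $1$. Set $y_j=1-1/n$ for all $j$. Combine the sorted identity assignment, with coefficient $1-1/n$, and a sorted cyclic shift, with coefficient $1/n$. This point is feasible for the relaxation and has value $1/n$. It satisfies every linear inequality valid for all sorted assignments, including the order constraints of [18].

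### 3.2. On random partitions of a metric space

Every finite metric space $X$ has a random partition into parts of diameter at most $R$ that separates points at distance $r$ with probability $O((r/R)\log|X|)$. The logarithm is necessary [4]. We remove it by asking less. The part containing a point need not contain the ball around that point, provided it contains an equally valuable set nearby.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $(X,d)$ be a finite metric space, let $R>0$, and let $f:2^X\to\mathbb R$ be non-decreasing under inclusion. There is a random partition of $X$ into parts of diameter at most $R$ such that, for every $o\in X$ and $r>0$, the variable*

$$D(o,r)=\min\Big(\{R\}\cup\big\{D\ge0:\ f(P(o)\cap B(o,D))\ge f(B(o,r))\big\}\Big)$$

*has expectation at most $C_0r$. Here $P(o)$ is the part containing $o$. For rational data, the partition can be sampled in expected polynomial time from the values of $f$ on balls.*

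The notation introduced in the proof is local to this subsection.

#### 3.2.1. The construction

Let $K$ be a sufficiently large absolute integer, and put

$$M=K^{-10},\qquad\varepsilon=K^{-20},\qquad\eta=2^{-K},\qquad\gamma=1/(e^K-1).$$

In this subsection, constants in $O(\cdot)$ do not depend on $K$. For every integer $t$, put $\Delta_t=100^{t-T}R/8$. Here $T\ge1$ is the least integer for which $\Delta_0$ is smaller than every positive distance.

*Centers.* For $0\le t\le T$, scan the points $x$ by non-increasing $f(B(x,\Delta_{t-K}))$. Add a point to $N_t$ if its distance from all earlier members exceeds $\Delta_t$. Thus $N_0=X$. Let $g_t(x)$ be the earliest member of $N_t$ within distance $2\Delta_t$ of $x$. Every point is within $\Delta_t$ of a member scanned no later than itself, so

$$d(x,o)\le\Delta_t\quad\Longrightarrow\quad f(B(g_t(x),\Delta_{t-K}))\ge f(B(o,\Delta_{t-K})).\tag{1}$$

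*Cores.* Draw independent radii $\theta_t\in[\Delta_t/8,\Delta_t/4]$ with density proportional to $e^{-8K\theta/\Delta_t}$. Truncated exponential radii are also used in [4]. On this interval the density equals

$$\frac{8K}{\Delta_t}\big(\Pr[\theta_t\ge\theta]+\gamma\big)\le\frac{16K}{\Delta_t}.\tag{2}$$

The *cores of level $t$* are the disjoint balls $B(u,\theta_t)$ with $u\in N_t$. Let $h_t(x)$ be the probability that $x$ lies in one of them. By (2), $h_t$ is $(16K/\Delta_t)$-Lipschitz.

*Routes.* The *$t$-piece* of a point is the core of highest level at most $t$ that contains it. The *$t$-route* of $x$ starts at $x$, which has rank $0$.

- If the $t$-piece of the current point has level $s<t$ and center $u$, the next point is $g_{s+1}(u)$. It has rank $s+1$.
- If the $t$-piece has level $t$, the route stops. The center of that piece is denoted $H_t(x)$.

A point of rank $s$ lies in a core of level $s$, so ranks increase strictly. A step to rank $s$ has length at most $2\Delta_s+\Delta_{s-1}/4$. Summing these lengths gives the first two facts below. The third follows from the definition.

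- **(R1)** A route point of rank $s$ is within $3\Delta_s$ of $x$. If $s\ge1$, it equals $g_s(u)$ for some $u$ within $3\Delta_{s-1}$ of $x$.
- **(R2)** $d(x,H_t(x))\le3\Delta_t$.
- **(R3)** Append $g_t(H_{t-1}(x))$, with rank $t$, to the $(t-1)$-route, and call the result the *extended $(t-1)$-route*. Stopping it at its first point in a core of level $t$ gives the $t$-route.

*Rates.* Define the deterministic functions

$$Q_T=0,\qquad Q_{t-1}=(Q_t+Mh_t-\varepsilon)^+,\qquad \psi_t=\varepsilon e^{-Q_t}.$$

The recursion and the Lipschitz bound on $h_s$ give

$$|Q_t(x)-Q_t(x')|\le M\sum_{s>t}\min\Big\{1,\frac{16K\,d(x,x')}{\Delta_s}\Big\}.\tag{3}$$

*Tokens.* Place a token on each point, and draw independent uniform variables $\xi_t\in[0,1]$. In round $t=1,\dots,T-1$, a token at $x$ moves to $H_t(x)$ if $\xi_t\le\psi_t(x)$, and stays otherwise. In round $T$, every token moves from its position $x$ to $H_T(x)$.

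Two points belong to the same part if their tokens end at the same place. Tokens that meet stay together. By (R2), a token travels at most $4\Delta_t$ during the first $t$ rounds. Hence every part has diameter at most $8\Delta_T=R$.

Each random variable is compared with polynomially many numbers that can be computed efficiently to any precision. Revealing random digits as needed therefore gives expected polynomial time.

The last round alone would leave a very small error at each level of our estimate, and these errors could accumulate. The earlier moves prevent this. Their rate is lowered below levels at which a core is likely, because a move there could separate tokens that the core would have kept together.

#### 3.2.2. Analysis of one trial

Fix $o$ and $r$, and write $D=D(o,r)$. If $r\le\Delta_0$, then $D=0$, so assume $r>\Delta_0$. Let $\sigma\le T$ satisfy $\Delta_{\sigma-K}\ge r$. Condition on all $\theta_s$ and $\xi_s$ with $s<\sigma$. Let $x$ be the position of the token of $o$ before round $\sigma$, so that $d(o,x)\le4\Delta_{\sigma-1}$.

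For $L\ge\sigma$, write

$$\hat L=\max\{\sigma,L-K\},\qquad w(L)=\Delta_{\hat L}.$$

Set $L_{\sigma-1}=\sigma$. For $t=\sigma,\dots,T$, apply the first rule that fits.

1. *Capture.* If $d(x,N_t)+5\Delta_\sigma<\theta_t$, set $L_t=\sigma$.
2. *No change.* If $|d(v,N_t)-\theta_t|>5w(L_{t-1})$ for every point $v$ of rank at most $L_{t-1}$ on the extended $(t-1)$-route of $x$, set $L_t=L_{t-1}$.
3. *Cut.* Otherwise, set $L_t=t+1$.

This sequence depends only on the radii. We have $L_t\le t$ unless level $t$ is a cut.

The *trial starting at $\sigma$* examines the rounds $t=\sigma,\sigma+1,\dots$ until it succeeds or fails. For $t<T$ the rules are as follows.

- Suppose level $t$ is a cut. The trial fails if $\xi_s\le2\psi_s(x)$ for some $s$ with $\hat L_t\le s\le t$. Otherwise it continues.
- Suppose level $t$ is not a cut, and put $\delta_t=2MK\Delta_{L_t}/\Delta_t$. The trial succeeds if $\xi_t\le(1-\delta_t)\psi_t(x)$. It continues if $\xi_t>(1+\delta_t)\psi_t(x)$. Otherwise it fails.

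A trial that reaches round $T$ succeeds there. Let $\tau$ be the last round of the trial.

**Lemma 1.** *If the trial succeeds, then $D\le5\Delta_{L_\tau}$.*

**Proof.** We first establish two claims.

*Claim A. If level $t$ is not a cut, the $t$-route of $x$ contains a point $v$ of rank at most $L_t$ such that all points of $B(v,5w(L_t))$ have the same $t$-piece.*

After a capture, take $v=x$. Suppose rule 2 applies. If $L_{t-1}=t$, let $v'$ be the appended point of the extended route. Otherwise, let $v'$ be the point given by induction at level $t-1$.

By rule 2, the ball of radius $5w(L_t)$ around each route point up to $v'$ either lies inside one core of level $t$ or misses all of them. If one of these route points lies in such a core, the first one is the required point, by (R3). If none does, then $v'$ is not the appended point. It remains on the route, and the pieces of the points in its ball are unchanged. This proves Claim A.

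*Claim B. If the trial continues past round $t$, no token that started in $B(x,4\Delta_{L_t})$ moves in rounds $\hat L_t,\dots,t$. If it succeeds in round $t$ and level $t$ is not a cut, these tokens stay still in rounds $\hat L_t,\dots,t-1$ and all move in round $t$.*

We use induction on $t$. Suppose level $t$ is a cut and the trial continues. Up to round $t$, the tokens concerned stay within $5\Delta_{t+1}$ of $x$. At any such position $x'$, and for $t+1-K\le s\le t$, inequality (3) gives $|Q_s(x')-Q_s(x)|\le2MK$. Thus $\psi_s(x')\le2\psi_s(x)<\xi_s$ for $\hat L_t\le s\le t$, and no move occurs.

Suppose level $t$ is not a cut. The tokens concerned have not moved in rounds $\hat L_t,\dots,t-1$. If $L_t=L_{t-1}$, this is the induction hypothesis. If $L_t=\sigma$, it follows by applying the hypothesis to each earlier round $s$, since $L_s\ge\sigma$ and $\hat L_s\le s$.

These tokens are therefore within $5\Delta_{L_t}$ of $x$. At their positions, (3) gives $|Q_t(x')-Q_t(x)|\le\delta_t/2$. Their rates lie between $(1-\delta_t)\psi_t(x)$ and $(1+\delta_t)\psi_t(x)$. So none moves if the trial continues, and all move if it succeeds. In round $T$ they all move by construction. This proves Claim B.

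Now suppose the trial succeeds in round $t$. If level $t$ is a cut, then $t=T$ and $D\le R\le\Delta_{T+1}=\Delta_{L_t}$. Otherwise, let $v$ be the point from Claim A, let $s$ be its rank, and put $w=w(L_t)$. Define

$$U=B(o,r)\ \text{ if }s\le\sigma,\qquad U=B(v,\Delta_{s-K})\ \text{ if }s>\sigma.$$

By (R1), (1) and $r\le\Delta_{\sigma-K}$, in both cases

$$f(U)\ge f(B(o,r)),\qquad U\subseteq B(v,4w)\cap B(x,4\Delta_{L_t}).$$

By Claim B, the tokens that started in $U$ have travelled less than $w$ before round $t$. They lie in $B(v,5w)$, so by the two claims they all move to $H_t(v)=H_t(x)$. The token of $o$ is still at $x$, and it moves there too. Hence $U\subseteq P(o)\cap B(o,5\Delta_{L_t})$. □

**Lemma 2.** *If $K$ is sufficiently large, then*

$$\mathbb E\big[\Delta_{L_\tau}\mathbf 1_{\rm success}\big]\le6K^4\Delta_\sigma,\qquad \mathbb E\big[\Delta_{\tau+1}\mathbf 1_{\rm failure}\big]\le\Delta_\sigma/2.$$

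**Proof.** Write $h_t$, $Q_t$ and $\psi_t$ for the values at $x$. Put

$$m_t=\frac{\mathbb E\,\Delta_{L_t}}{\Delta_\sigma},\qquad \kappa_t=\frac{\Delta_{t+1}}{\Delta_\sigma}\Pr[\text{level $t$ is a cut}].$$

*Step 1: cuts.* Condition on the radii below level $t$, and let $L=L_{t-1}$ and $w=w(L)$. The route points of rank at most $\hat L$ lie within $3w$ of $x$. Rule 2 involves at most $K$ other points, all within $3\Delta_L$ of $x$.

A cut therefore requires $\theta_t$ to lie in a set of measure $O(Kw)$ whose elements are within $8\Delta_L$ of $d(x,N_t)$. By (2), its conditional probability is at most

$$O(K^2)\,\frac{w}{\Delta_t}\,\min\Big\{1,\ h_t+\gamma+\frac{K\Delta_L}{\Delta_t}\Big\}.$$

If $t\le\sigma+K$, then $w=\Delta_\sigma$. For larger $t$, use $w\le\Delta_\sigma+100^{-K}\Delta_L$, $\Delta_\sigma\le\Delta_L$ and $\Delta_\sigma/\Delta_t\le100^{-K}$. For large $K$, this gives

$$\kappa_t\le K^3\quad(t\le\sigma+K),\qquad \kappa_t\le K^3h_t+\eta\,m_{t-1}\quad(t>\sigma+K).\tag{4}$$

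*Step 2: growth of $m_t$.* We have $m_{\sigma-1}=1$ and $m_t\le m_{t-1}+\kappa_t$. Hence $m_t\le2K^4$ for $t\le\sigma+K$.

For larger $t$, a capture is independent of $L_{t-1}$, and by (2) its probability lies between $h_t-\eta$ and $h_t$. Therefore

$$m_t\le(1-h_t+2\eta)\,m_{t-1}+(K^3+1)h_t.$$

The excess $\bar m_t=(m_t-2K^4)^+$ thus satisfies $\bar m_\sigma=0$ and, for every $t>\sigma$,

$$\bar m_t\le e^{2\eta-h_t}\,\bar m_{t-1}+4\eta K^4.\tag{5}$$

*Step 3: the rates.* For $\sigma\le t\le T$, let

$$q_t=\psi_t\prod_{\sigma\le s<t}(1-\psi_s).$$

Then $q_t\le\varepsilon$ and $\sum_tq_t\le1$. For $t>\sigma$ we have $q_t/q_{t-1}=(1-\psi_{t-1})e^{Q_{t-1}-Q_t}$, and so

$$e^{Mh_t-3\varepsilon}\le q_t/q_{t-1}\le e^{Mh_t-\varepsilon}.\tag{6}$$

Indeed, $Q_{t-1}-Q_t\ge Mh_t-\varepsilon$, with equality if $Q_{t-1}>0$. If $Q_{t-1}=0$, the ratio is at most $1-\varepsilon$.

The left inequality in (6) gives $q_{t-1}\le(1+4\varepsilon-Mh_t/2)q_t$. Summing over $t$ and using $q_T\le\varepsilon$, we obtain

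$$\sum_{t>\sigma}q_th_t\le10\varepsilon/M=10K^{-10}.\tag{7}$$

The right inequality in (6), together with (5), gives

$$q_t\bar m_t\le(1-\varepsilon/2)\,q_{t-1}\bar m_{t-1}+4\eta K^4q_t.$$

Summing again,

$$\sum_tq_t\bar m_t\le8\eta K^4/\varepsilon\le\varepsilon,\qquad\text{and hence}\qquad\sum_tq_tm_t\le3K^4.\tag{8}$$

*Step 4: success.* Continuing past round $s$ requires $\xi_s>\psi_s$. Success in a round $t<T$ requires $\xi_t\le\psi_t$. These conditions are independent of the radii. The conditions for reaching round $T$ hold with probability $q_T/\varepsilon\le1$. By (8),

$$\frac{\mathbb E[\Delta_{L_\tau}\mathbf 1_{\rm success}]}{\Delta_\sigma}\le\sum_{t<T}q_tm_t+\frac{q_T}{\varepsilon}m_T\le3K^4+2K^4+1\le6K^4.$$

*Step 5: failure.* Fix the radii. If level $t$ is not a cut, failure in round $t$ has probability at most $2\delta_tq_t$. If it is a cut, the probability is at most $\sum_{s=\hat L_t}^t2q_s\le4Kq_t$, by (6). Consequently,

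$$\frac{\mathbb E[\Delta_{\tau+1}\mathbf 1_{\rm failure}]}{\Delta_\sigma}\le400MK\sum_tq_tm_t+4K\sum_tq_t\kappa_t.$$

By (4), (7), (8) and $q_t\le2q_{t-1}$, the right side is at most

$$1200K^{-5}+4K\big((K+1)K^3\varepsilon+10K^{-7}+6\eta K^4\big).$$

This is less than $1/2$ for large $K$. □

**Proof of Theorem 2.** We claim that, whenever $\Delta_{\sigma-K}\ge r$,

$$\mathbb E\big[D\mid\theta_s,\xi_s\ (s<\sigma)\big]\le60K^4\Delta_\sigma.$$

For $\sigma>T$ this follows from $D\le R$. For $\sigma\le T$, use downward induction and run the trial starting at $\sigma$.

By Lemmas 1 and 2, success contributes at most $30K^4\Delta_\sigma$. Failure in round $t$ is determined by the variables of index at most $t$, so the induction hypothesis for $t+1$ applies on that event. By Lemma 2, failure contributes at most $30K^4\Delta_\sigma$ as well. This proves the claim.

The least admissible $\sigma$ satisfies $\Delta_\sigma\le100^{K+1}r$. We may take $C_0=60K^4\,100^{K+1}$. □

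### 3.3. Laminar estimates of the allocation costs

We return to a metric instance of DOMP. Let $\nu(J,r)$ be the number of clients with $c_i(J)\le r$. For $U\subseteq X$, let $\chi_J(U)=1$ if $U$ meets $J$, and $\chi_J(U)=0$ otherwise. A partition is *$r$-fine* if all its parts have diameter at most $r$.

The next two lemmas are versions of the filtering and round-or-cut steps in [3,8].

**Lemma 3.** *Let $\mathcal A$ be an $r$-fine partition of $W\subseteq X$, where $r\ge0$. Suppose each client $i$ in some set is given a number $\phi_i$ and a nonempty set $U_i\subseteq W\cap B(i,r)$. In polynomial time one can find a $4r$-fine coarsening of $\mathcal A$ and, for each such $i$, a part $B_i\subseteq B(i,5r)$ that contains a set $U_{v(i)}$ with $\phi_{v(i)}\ge\phi_i$.*

**Proof.** Scan the clients by non-increasing $\phi_i$. Keep a client if it is more than $3r$ from all clients already kept. For each kept client $v$, merge the parts that meet $U_v$.

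No part meets the sets of two kept clients, and the merged set lies in $B(v,2r)$. Let $v(i)$ be the first kept client within $3r$ of $i$, and let $B_i$ be its merged set. □

For a given list of radii, let $Z$ be the polytope with variables $z_{i,r}\in[0,1]$, indexed by clients and radii, and constraints

$$z_{i,r}\le z_{i',r'}\quad\text{whenever }B(i,r)\subseteq B(i',r').$$

Every solution $J$ gives an integer point $z^J\in Z$, namely $z^J_{i,r}=\chi_J(B(i,r))$.

**Lemma 4.** *Let the number of radii be polynomial in $n$. Suppose that, for each rational $z\in Z$, one can compute in expected polynomial time an object and an associated linear form $F$ with $F(z)\le0$. Suppose the coefficients of $F$ are integers bounded by a fixed polynomial in $n$. Then one can compute, in expected polynomial time, a list of $n^{O(1)}$ such objects so that every $J$ satisfies $F(z^J)\le0$ for at least one of them.*

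**Proof.** Intersect $Z$ with the inequalities $F\ge1$ for all forms that the procedure can return. The resulting polytope is empty. The procedure and the constraints of $Z$ form a separation oracle for it.

Given an empty polyhedron with inequalities of polynomial encoding length, the ellipsoid method makes polynomially many oracle calls, and the inequalities it receives are already infeasible [14, Chapter 6]. So each $z^J$ has $F(z^J)<1$ for some returned form. This value is an integer. □

The first estimate counts clients at one radius.

**Proposition 1.** *Given an $r$-fine partition of $X$, with $r\ge0$, one can list in polynomial time $n^{O(1)}$ coarsenings with the following properties. Each is $4r$-fine and carries a function $m(J)=\sum_i\chi_J(B_i)$, where the $B_i$ are among its parts. Each listed function satisfies $m(J)\le\nu(J,5r)$ for all $J$. For each $J$, some listed function satisfies $m(J)\ge\nu(J,r)$.*

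**Proof.** Given $z\in Z$, apply Lemma 3 with $U_i=B(i,r)$ and $\phi_i=z_{i,r}$. The upper bound follows from $B_i\subseteq B(i,5r)$.

The form $\sum_i(z_{i,r}-z_{v(i),r})$ is nonpositive at $z$, so Lemma 4 applies. The lower bound follows because $\chi_J(B_i)\ge z^J_{v(i),r}$. □

The second estimate controls a whole range of radii with two functions.

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $t>0$ and $R=5^Lt$, where $2\le L\le2+\lceil\log_5n\rceil$ is an integer. Let $\mathcal A$ be a $t$-fine partition of $X$. In expected polynomial time one can list $n^{O(1)}$ chains of successive coarsenings of $\mathcal A$, each ending in an $R$-fine partition.*

*Each chain carries two nonnegative functions $s(J)$ and $w(J)$. Both are combinations of the values $\chi_J(U)$, over parts $U$ in the chain, with polynomially bounded integer coefficients. Moreover:*

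1. *For every listed chain and every $J$, there are $s(J)$ clients of cost at most $R$ whose values $(c_i(J)-5t)^+$ sum to at most $25t\,w(J)$.*
2. *For every $J$, some listed chain satisfies*
$$t\,w(J)+R\big(\nu(J,R)-s(J)\big)\le C_1\sum_{i:\ t<c_i(J)\le R}c_i(J).$$

**Proof.** Use the radii $t_l=5^lt$ for $0\le l\le L$, and write $z_{il}$ for $z_{i,t_l}$. Given $z\in Z$, define

$$f(U)=\max\big(\{0\}\cup\{z_{il}:B(i,t_l)\subseteq U\}\big).$$

This function is non-decreasing, and the constraints of $Z$ give $f(B(i,t_l))=z_{il}$.

*The chain.* Apply Lemma 3 with $U_i=B(i,t)$ and $\phi_i=z_{i0}$. We obtain a $4t$-fine partition $\mathcal A_0$ and parts $P_{i0}\subseteq B(i,5t)$ with $f(P_{i0})\ge z_{i0}$.

Make $\mathcal A_0$ a metric space by setting

$$d'(A,A')=t+\max_{x\in A,\ x'\in A'}d(x,x')\qquad(A\ne A').$$

Apply Theorem 2 to this space with diameter bound $R/2$, evaluating $f$ on unions of parts. This gives an $(R/2)$-fine coarsening $\mathcal P$ of $\mathcal A_0$. Let $P_i$ be its part containing $P_{i0}$. Since $R\ge25t$, we have $P_i\subseteq B(i,R)$.

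For $l=1,\dots,L$, apply Lemma 3 to $\mathcal A_{l-1}$ separately inside each $P\in\mathcal P$. Use the radius $t_l$, the clients with $P_i=P$, the sets $U_i=P\cap B(i,t_l)$ and the values $\phi_i=f(U_i)$. We obtain a $4t_l$-fine partition $\mathcal A_l$ that refines $\mathcal P$, and parts satisfying

$$P_{il}\subseteq P_i\cap B(i,5t_l),\qquad f(P_{il})\ge f(P_i\cap B(i,t_l))\ge z_{i0}.\tag{9}$$

The chain is $\mathcal A_0,\dots,\mathcal A_L,\mathcal P$. Define

$$s(J)=\sum_i\chi_J(P_i),\qquad w(J)=\sum_i\sum_{l=0}^L5^l\big(\chi_J(P_i)-\chi_J(P_{il})\big).$$

Every term of $w$ is nonnegative, because $P_{il}\subseteq P_i$.

*Statement 1.* Take the clients with $\chi_J(P_i)=1$. Their costs are at most $R$. If such a client has cost above $5t$, then $5t_l<c_i(J)\le25t_l$ for some $l\ge0$. Thus $\chi_J(P_{il})=0$, and the client contributes at least $t_l\ge c_i(J)/25$ to $t\,w(J)$.

*Statement 2.* Consider the nonnegative quantities

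$$\Phi=\sum_i\sum_{l=0}^Lt_l\big(z_{iL}-f(P_{il})\big),\qquad \Psi(z)=\sum_i\sum_{k=1}^Lt_k(z_{ik}-z_{i,k-1}).$$

Fix $i$ and $k\ge1$. The $d'$-ball of radius $3t_k$ around $P_{i0}$ contains every part of $\mathcal A_0$ that meets $B(i,t_k)$. Its value is therefore at least $z_{ik}$. Let $D_{ik}=D(P_{i0},3t_k)$ be the variable from Theorem 2, so that $\mathbb E D_{ik}\le3C_0t_k$.

If $D_{ik}<R/2$, then $f(P_i\cap B(i,5t+D_{ik}))\ge z_{ik}$. If $D_{ik}=R/2$, then every $t_l$ is at most $2D_{ik}$. In both cases, (9) shows that $f(P_{il})<z_{ik}$ is possible only when $t_l\le5t+2D_{ik}$. Summing a geometric series,

$$\mathbb E\sum_{l:\ f(P_{il})<z_{ik}}t_l\le(2+12C_0)\,t_k.$$

Since $f(P_{il})\ge z_{i0}$, we also have

$$z_{iL}-f(P_{il})\le\sum_{k\ge1:\ f(P_{il})<z_{ik}}(z_{ik}-z_{i,k-1}).$$

Hence $\mathbb E\Phi\le(2+12C_0)\Psi(z)$. Fix an integer $C'\ge2(2+12C_0)$, and resample until $\Phi\le C'\Psi(z)$. By Markov's inequality, this takes at most two attempts on average.

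For each pair $(i,l)$, now fix a variable attaining the maximum that defines $f(P_{il})$, or the constant $0$ if there is none. This turns $\Phi$ into a linear form. The form $(\Phi-C'\Psi)/t$ has polynomially bounded integer coefficients and is nonpositive at $z$. By Lemma 4, every $J$ satisfies $\Phi(z^J)\le C'\Psi(z^J)$ for some listed chain.

At $z^J$, the variable fixed for $(i,l)$ is at most $\chi_J(P_{il})$. Also, $\chi_J(P_i)\le z^J_{iL}$. Therefore

$$\Phi(z^J)\ge t\,w(J)+R\big(\nu(J,R)-s(J)\big).$$

Finally, $\Psi(z^J)\le5\sum_{i:\ t<c_i(J)\le R}c_i(J)$. Take $C_1=5C'$. □

## 4. Solution method

### 4.1. A list that approximates every solution

We allow each site a rational opening cost $o_j$, and write $o(J)=\sum_{j\in J}o_j$. For the standard DOMP these costs are zero.

**Theorem 3.** *There is an absolute constant $\alpha$ with the following property. Given metric costs, opening costs, $p$ and a division of the positions into $b$ blocks, a randomized algorithm computes a list $\mathcal L$ of $n^{O(b)}$ sets of exactly $p$ sites. For every set $J^*$ of $p$ sites, some $J\in\mathcal L$ satisfies*

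$$o(J)\le o(J^*)\qquad\text{and}\qquad S_a(J)\le\alpha S_a(J^*)\quad\text{for }a=1,\dots,b.$$

*The list always has this property. The expected running time is $n^{O(b)}$ times a polynomial in the input length.*

**Proof.** Let $\Gamma=125$ and $r_0=0$. For $a\ge1$, let $r_a$ be $c^{k_a}(J^*)$ rounded up to an integer power of $\Gamma$, with zero left unchanged. There are at most $n^{2b}$ possible sequences, and the algorithm tries them all.

*Step 1: a laminar family.* Call block $a$ *wide* if $r_a>0$ and $r_a\ge\Gamma^2r_{a-1}$. Start with the partition of $X$ into singletons, and process $a=1,\dots,b$ as follows.

- If block $a$ is wide, apply Proposition 2 to the current partition with
$$R_a=r_a/\Gamma,\qquad t_a=\max\big\{5r_{a-1},\ R_a\,5^{-2-\lceil\log_5n\rceil}\big\}.$$
 Choose one listed chain, with functions $s_a$ and $w_a$. Its last partition becomes the current one.
- Next, if $a=1$ or $r_a>r_{a-1}$, apply Proposition 1 with radius $r_a$. Choose one listed coarsening, with function $m_a$, as the current partition. Otherwise, keep the partition and put $m_a=m_{a-1}$.

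After block $a$ has been processed, the current partition is $4r_a$-fine. For a wide block, $t_a\ge4r_{a-1}$, and $R_a/t_a$ is a power of $5$ in the range allowed by Proposition 2. Whenever Proposition 1 is used, the partition is $r_a$-fine. Thus both propositions apply.

The algorithm branches over all choices, which gives $n^{O(b)}$ branches. In each branch, the parts of all the partitions, together with $X$, form a laminar family.

*Step 2: dynamic programming.* The *signature* of a set $J$ consists of $|J|$ and the values of the at most $3b$ functions $m_a$, $s_a$ and $w_a$. Each function is a sum of terms $\beta_U\chi_J(U)$ over the laminar family, with polynomially bounded integers $\beta_U$.

Process the family from the leaves upward. At a set $U$, a state records $|J\cap U|$ and, for each function, the sum of the terms belonging to subsets of $U$. For each attainable state, keep one set $J\cap U$ of least opening cost.

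The states of the children are added one child at a time. The terms belonging to $U$ itself are then determined by whether $|J\cap U|>0$. There are $n^{O(b)}$ states. At the root, put every stored set of cardinality $p$ into $\mathcal L$.

*Step 3: the guarantee.* Consider the branch with the correct radii in which every choice satisfies the guarantee of its proposition for $J^*$. Let $J$ be the stored set with the same signature as $J^*$. Then $o(J)\le o(J^*)$, and

$$\nu(J,5r_a)\ge m_a(J)=m_a(J^*)\ge\nu(J^*,r_a)\ge k_a.$$

Hence

$$c^{k_a}(J)\le5r_a.\tag{10}$$

Fix $a$, and write $\ell=k_a-k_{a-1}$ and $S^*=S_a(J^*)$. Every cost of $J^*$ in block $a$ is at least $r_{a-1}/\Gamma$, so $\ell r_{a-1}\le\Gamma S^*$.

If the block is not wide, then $r_a\le\Gamma r_{a-1}$. By (10), $S_a(J)\le5\ell r_a\le5\Gamma^2S^*$.

Suppose the block is wide. Write $R=R_a$ and $t=t_a$, and let $s$ and $w$ be the common values of $s_a$ and $w_a$ at $J$ and $J^*$. Since $R<c^{k_a}(J^*)\le S^*$, the definition of $t$ gives

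$$\ell t\le5\Gamma S^*.\tag{11}$$

All costs of $J^*$ in earlier blocks are at most $t$, and $k_{a-1}\le\nu(J^*,R)<k_a$. So block $a$ contains every cost of $J^*$ in $(t,R]$, together with $k_a-\nu(J^*,R)$ costs larger than $R$. By statement 2 of Proposition 2,

$$tw+R(k_a-s)\le C_1S^*.\tag{12}$$

Both terms on the left are nonnegative, since $s\le\nu(J^*,R)$.

Apply statement 1 of Proposition 2 to $J$. The amounts by which its $s$ smallest costs exceed $5t$ sum to at most $25tw$. By (10), each of its next $k_a-s$ costs is at most $5\Gamma R$. Using (11) and (12),

$$S_a(J)\le5\ell t+25tw+5\Gamma R(k_a-s)\le(25\Gamma+5\Gamma C_1)S^*.$$

The theorem follows with $\alpha=5\Gamma^2+5\Gamma C_1$. □

**Corollary 1.** *For each fixed $b$, metric DOMP with nonnegative weights that are constant on $b$ blocks has an $\alpha$-approximation algorithm running in expected polynomial time. It opens exactly $p$ facilities. The same holds with an additional budget constraint $o(J)\le O$, which is satisfied exactly.*

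**Proof.** Return the best member of $\mathcal L$ within the budget, and apply Theorem 3 to an optimal solution. □

### 4.2. A formulation with bounded integrality gap

Introduce continuous variables $\mu_J\ge0$ for $J\in\mathcal L$. Let $DOMP_{\mathcal L}$ be $DOMP_1$ with the additional constraints

$$\sum_{J\in\mathcal L}\mu_J=1,\qquad \alpha\sum_{k_{a-1}<k\le k_a}\ \sum_{i,j}C_{ij}x_{ij}^k\ \ge\ \sum_{J\in\mathcal L}S_a(J)\,\mu_J\quad(a=1,\dots,b).\tag{13}$$

These constraints depend on the blocks, but not on the values of the weights.

**Corollary 2.** *For metric costs, $DOMP_{\mathcal L}$ is a valid formulation with $n^{O(b)}$ variables and constraints. It can be constructed within the time bound of Theorem 3. For every $\lambda\ge0$ that is constant on the blocks, its linear relaxation has value at least $1/\alpha$ times the optimum.*

**Proof.** Take an integer solution of $DOMP_1$ that opens $J^*$. Its cost in position $k$ is at least $c^k(J^*)$. It therefore satisfies (13) when $\mu$ is concentrated on the set given by Theorem 3.

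For a fractional solution, multiply the inequalities in (13) by the block weights and add them. This shows that $\alpha$ times its objective value is at least a convex combination of values of feasible solutions. □

### 4.3. Dependence on the number of blocks

A standard encoding of subset sum shows that the exponent in Theorem 3 has the right order.

**Proposition 3.** *Assume the randomized Exponential Time Hypothesis. There is $\delta>0$ such that, for every sufficiently large fixed $b$, no algorithm with expected running time $n^{\delta b}$ times a fixed polynomial in the input length attains a constant ratio for metric DOMP with at most $b$ blocks.*

**Proof.** By the sparsification lemma [16] and the usual linear reduction to monotone 1-in-3-SAT, the hypothesis gives a constant $c>0$ with the following property. Systems of at most $N$ equations $x_u+x_v+x_w=1$ in $N$ binary variables cannot be decided in randomized time $O(2^{cN})$.

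Let $q=\lfloor(b-2)/4\rfloor$. Use the equations as digits in base $4$ to combine them into $q$ equations with coefficients at most $W=4^{\lceil N/q\rceil}$. Replace each resulting equation $\sum_gv_gx_g=\tau$ by

$$\sum_gv_gx_g\ge\tau,\qquad\sum_g(W-v_gx_g)\ge NW-\tau.$$

We obtain $2q$ inequalities $\sum_gu_{gs}(x_g)\ge\tau_s$, with $0\le u_{gs}\le W$ and $0\le\tau_s\le NW$.

Fix a large integer $\rho$. For each variable $g$, create two sites $(g,0)$ and $(g,1)$ at distance $\rho^{2q+1}$. Attach each pair to a common root by an edge of length $\rho^{2q+3}$. Attach clients to $(g,e)$ by edges of lengths $\rho,\dots,\rho^{2q}$, so that exactly $sW+u_{gs}(e)$ of them lie within $\rho^s$. Duplicate sites until there are as many sites as clients.

Set $p=N$. For each $s$, add weight $\rho^{-s}$ at position $NsW+\tau_s$. Also add weight $\rho^{-2q-2}$ at position $n$. There are at most $4q+2\le b$ blocks.

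A solution of the system gives objective value at most $2q+1$. If the system has no solution, every choice of sites either misses a pair or violates one of the inequalities. In both cases its value is at least $\rho$.

For large $\rho$, a constant-factor algorithm therefore decides the system. Since $n=O(NqW)$, it does so in time $2^{O((\delta+1/b)N)}$. This is a contradiction when $\delta$ is small and $b$ is large. □

## 5. Concluding remarks

For metric costs, a fixed number of weight blocks is enough to obtain a polynomial-time constant-factor approximation and a polynomial-size formulation with bounded gap. Monotone weights and free self-service are not needed, and no extra facility is opened. Example 1 shows that no description of the sorted assignments alone can give such a bound.

The constant $\alpha$ obtained here is far too large to be of computational use. Almost all of it comes from Theorem 2, so a more economical proof of that theorem would improve every guarantee in Section 4.

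Our result does not contain those of [7,9,13], which allow monotone stretches with many distinct weights. A common generalization would treat all weight vectors with a fixed number of descents. Our argument does not reach this case, because Theorem 2 bounds only the first moment of the replacement distance.
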